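# A Coherence-Time Threshold for Worst-Case Record-Level Privacy in Truncated Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning with strict truncated channel inversion, a client stays silent when its channel gain is too small for the norm of its gradient. A recent privacy certificate for this scheme does not depend on the number $n$ of local records. We determine how far it can be improved for full-batch gradients with per-record clipping, when hidden Rayleigh gains stay constant for $\ell$ rounds. All results concern the worst case over losses and predictable receive scalings. For $\ell=1$, the optimal zero-concentrated differential privacy (zCDP) parameter is of order $n^{-2}$. For every $\ell\ge2$ and every $n$, the existing zCDP certificate is optimal within a factor of 18, even at fixed scaling. For $(\varepsilon,\delta)$-DP with finely adjustable scaling, there is a sharp transition at $\ell\sim(\ln n)/C$ as $n\to\infty$, where $C$ is the capacity of on–off signalling at the largest permitted amplitude. Above it, the long-run privacy loss per round tends to an explicit positive constant. Below it, the loss decays polynomially in $n$, and we find the exact exponent.

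## 1. Introduction

Federated learning trains a model on records that remain with their owners (McMahan et al., 2017). In its over-the-air form (OTA-FL), the wireless channel adds the clients' updates, and receiver noise can supply differential privacy (Zhu et al., 2019; Liu & Simeone, 2020).

The CARES paper (Anonymous) studies OTA-FL with strict truncation: a client transmits only if it can invert its channel for its current gradient within the power limit. Because this decision depends on the data, the paper charges every round as though one record could reverse the whole update. It leaves participation-aware accounting open.

There appears to be much room for improvement. If a client averages $n$ individually clipped gradients, one record moves its update by only $O(1/n)$. Truncation is discontinuous, but an unknown fading gain might smooth the jump. We therefore ask: *when does hidden fading allow a large dataset to protect its records?*

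The answer depends on how long a gain lasts. Each round gives a noisy comparison between the gain and a threshold set by the receive scaling. A server can use these comparisons to locate the gain within about $1/n$. From then on, a single record decides whether the client's entire update is transmitted.

Earlier OTA analyses obtain record-level guarantees from Gaussian sensitivity bounds (Liu & Simeone, 2020; Kalarde et al., 2025). In AdaScale, for example, the scaling keeps every device within its power limit, so there is no jump. Other truncation designs use a fixed bound on the gradient norm in the threshold (Ul Abrar & Michelusi, 2025). The closest privacy results concern flawed variants of the sparse vector technique. Chen & Machanavajjhala (2015) and Lyu et al. (2017) show that unlimited reuse of a hidden threshold rules out pure DP. We borrow their device of two queries that move in opposite directions. Their results do not determine how long a threshold can be reused when sensitivity is small, or the resulting rate of leakage.

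We also use tools from coding with feedback. Our search routine is probabilistic bisection (Horstein, 1963; Burnashev & Zigangirov, 1974), followed by a search among a few candidates (Ben-Or & Hassidim, 2008; Gretta & Price, 2023). Our bounds extend Arimoto's converse (Arimoto, 1973; Polyanskiy & Verdú, 2010) and the change of measure of Dueck & Körner (1979). Those arguments control the probability of finding a message, which is the first moment of a posterior probability. Privacy requires the second moment. The contributions are as follows, under the model of Section 2:

- The optimal zCDP certificate improves by order $n^2$ under independent fading, but by at most 18 once a gain lasts two rounds. For fixed even $\ell$, the factor tends to exactly 16.
- With adaptive scaling, the $(\varepsilon,\delta)$ loss per round has a sharp transition at $\ell\sim(\ln n)/C$. We give its exact limit above the transition.
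- Below the transition we give the exact decay exponent. The lower bounds in both regimes use smooth one-dimensional losses and the unmodified model update.

## 2. System Model and Privacy Characterization

Fix a client with aggregation weight $p$ and dataset $D$ of size $n$. Its update $g(w;D)$ is the average of all $n$ per-record gradients, each clipped to norm $G$. Neighboring datasets differ by replacement of one record. The client is active in round $t$ exactly when

$$h^t\ge \eta_t p\,\|g(w^t;D)\|/\sqrt{P_{\max}}.$$

The server receives $y^t=\eta_t\sum_{k\text{ active}}p_kg_k^t+z^t$, with $z^t\sim\mathcal N(0,\sigma_z^2I_d)$, and sets $w^{t+1}=w^t-\alpha y^t/\eta_t$. The scaling $\eta_t\in(0,\eta_{\max}]$ is predictable, meaning that it is chosen from earlier observations. As in the CARES paper, the transcript consists only of the pairs $(y^t,\eta_t)$.

Gains are constant on aligned blocks of $\ell$ rounds and independent across blocks and clients. The chosen client's gain is Rayleigh$(\mu)$. The horizon $T$ is a multiple of $\ell$. Define

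$$A=\frac{\eta_{\max}pG}{\sigma_z},\qquad \gamma=\frac{\mu^2P_{\max}}{\sigma_z^2},\qquad H=\frac{h\sqrt{P_{\max}}}{\sigma_z},\qquad x_t=\frac{\eta_tp\,g(w^t;D)}{\sigma_z}.$$

Then $\Pr(H\ge u)=e^{-u^2/2\gamma}$. Apart from the other clients' contributions, a block of normalized observations is

$$Y_t=x_t\mathbf 1\{H\ge\theta_t\}+Z_t,\qquad \theta_t=\|x_t\|\le A,\qquad Z_t\sim\mathcal N(0,I_d).\tag{1}$$

Primes refer to a neighboring dataset $D'$. At every history, $\|x_t-x_t'\|\le\Delta:=2A/n$. The system parameters $p,G,\alpha,\eta_{\max},\sigma_z,\gamma$ stay fixed in all limits, and implied constants may depend on them.

### 2.1. Optimal Certificates

A mechanism is $\rho$-zCDP if its Rényi divergences on neighboring inputs satisfy $D_\lambda\le\lambda\rho$ for all $\lambda>1$ (Bun & Steinke, 2016). The CARES certificate at $\eta_{\max}$ is

$$\rho_0=2A^2T.$$

It holds conditionally on the gains, and hence for every $\ell$.

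Let $\rho^\star(T)$ and $\varepsilon^\star(T,\delta)$ be the smallest privacy parameters valid for all dimensions, losses, datasets, initial models and predictable scaling rules. Fix $\delta\in(0,1/4]$ and define the long-run loss per round

$$\bar\varepsilon(n,\ell)=\limsup_{T\to\infty}\varepsilon^\star(T,\delta)/T.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $C(x)$ be the capacity, in nats, of the unit-variance Gaussian channel with inputs $\{0,x\}$. For $0\le a<1$ and $\beta=1/(1-a)$, put

$$J_a(x)=\ln\int\left(\frac{\phi(u-x/2)^\beta+\phi(u+x/2)^\beta}{2}\right)^{1/\beta}du,$$

and extend by continuity to $J_1(x)=\ln(2\Phi(x/2))$. This is $-E_0(-a)$ in the notation of Gallager (1968). It is nondecreasing in $x$ by data processing, and $J_a(x)/a\to C(x)$ as $a\downarrow0$. Finally, define

$$\Psi(a,b)=\frac{b(2+b)A^2}{8}+J_a\big((1+b)A\big),\qquad E(R)=\max_{a,b\in[0,1]}\big\{(a+b)R-\Psi(a,b)\big\}.$$

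### 2.2. Coherence-Time Characterization

**Theorem 2.1 (Optimal zCDP certificate).** *In the model above, the following statements hold.*

***Independent fading.*** *If $\ell=1$ and $n\ge2$, then $\rho_0/n^2\le\rho^\star(T)\le c(A,\gamma)\rho_0/n^2$.*

***Persistent fading.*** *If $\ell\ge2$, then for every $n$,*

$$\frac{\rho_0}{18}\le\frac{\lfloor\ell^2/4\rfloor}{4\ell^2}\,\rho_0\le\rho^\star(T)\le\rho_0.$$

*The lower bound holds with the constant scaling $\eta_t=\eta_{\max}$. For fixed even $\ell$, $\rho^\star(T)\to\rho_0/16$ as $n\to\infty$.*

The persistent-fading bound comes from rare events, to which zCDP is sensitive. The next theorem determines when the leakage also survives in $(\varepsilon,\delta)$-DP.

**Theorem 2.2 (Coherence-time threshold).** *In the model above, let $n,\ell\to\infty$ with $(\ln n)/\ell\to R\in[0,\infty)$.*

***Limit.***

$$\bar\varepsilon(n,\ell)\longrightarrow \mathcal L(R):=\frac14\,\mathbb E\left[H^2\Big(1-\frac{R}{C(H)}\Big)_+\mathbf 1\{H\le A\}\right].\tag{2}$$

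*The limit is positive exactly when $R<C(A)$. It is also the limit of $\varepsilon^\star(T,\delta)/T$ whenever $T/\ell\to\infty$.*

***Exponent.*** *If $R>C(A)$, then $E(R)>0$ and*

$$\bar\varepsilon(n,\ell)=n^{-E(R)/R+o(1)}.\tag{3}$$

*The lower bounds use $d=1$, deterministic scaling rules, and per-record losses whose smoothness constants tend to zero.*

Locating a gain $H$ takes a fraction $R/C(H)$ of its block, and each remaining round leaks $H^2/4$. The integrand in (2) has the form of Burnashev's (1976) reliability function, divided by two. The factor arises because a different gain can always explain half of the disagreement between the datasets.

### 2.3. Consequences for Certification

**Corollary 2.3 (Extreme regimes).** *Let $n\to\infty$.*

1. *If $\ell/\ln n\to\infty$ and $s=A^2/2\gamma$, then $\bar\varepsilon\to 2A^2\cdot\dfrac{1-(1+s)e^{-s}}{8s}$.*
2. *If $(\ln n)/\ell\to R<\infty$ and $R\ge\max\{\ln2,\ \tfrac A2(A+\phi(A)/\Phi(A))\}$, then $\bar\varepsilon=n^{-2}\big(2\Phi(A)e^{3A^2/8}\big)^{\ell+o(\ell)}$.*
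3. *If $\ell=o(\ln n)$, then $\bar\varepsilon=n^{-2+o(1)}$.*

The CARES truncation envelope for this client is $\bar q=1-e^{-s}$. For small $\bar q$, the first limit is asymptotic to $2A^2\bar q/16$. Thus, under slow fading, the worst-case loss is the certified cost per round times one sixteenth of the truncation envelope.

The leakage has a simple remedy. Suppose the activation rule uses $G$ in place of $\|g\|$, as in Ul Abrar & Michelusi (2025). Conditionally on the gains, each round is then a Gaussian mechanism with sensitivity at most $\Delta$. The transcript is $(\rho_0/n^2)$-zCDP for every $\ell$, and at fixed scaling the truncation probability equals the existing envelope.

## 3. Algorithm

We now describe the example and the scaling rule that attain (2).

**The datasets.** Take $d=1$ and let all other clients have zero gradient. In $D$, every record's loss has derivative $G(1-\ell^{-4})$. In $D'$, one record instead has derivative

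$$G(1-\ell^{-4})+G\ell^{-4}\chi(\ell w),$$

where $\chi:\mathbb R\to[-1,1]$ is 1-periodic and $2\ell^2$-Lipschitz. Every loss is $(2G/\ell)$-smooth, and clipping is inactive. Through $\eta_t$, the server can select any $\theta_t\in(0,A(1-\ell^{-4})]$. The threshold under $D'$ is then

$$\theta_t'=\theta_t(1+\zeta\chi_t),\qquad \chi_t=\chi(\ell w^t),\qquad \zeta=\frac1{n(\ell^4-1)}=e^{-R\ell+o(\ell)}.\tag{4}$$

The server knows $\chi_t$ before round $t$. For (2), let $\chi$ equal $+1$ and $-1$ on arcs of length $\frac12-\ell^{-2}$ each.

**Algorithm 1** (one block, with tolerance $\xi>0$)

1. *Locate.* Spend $\lceil\sqrt\ell\rceil$ rounds on bisection with repeated queries over a grid of mesh $\Theta(\ell^{-2})$ on $[\xi,A-\xi]$. Let $u$ be the left endpoint of the cell found.
2. *Refine.* Run the search of Lemma B.3 in that cell for $\lceil\ell(R+\xi)/C(u)\rceil$ rounds, obtaining $[u_-,u_+)$.
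3. *Check.* If no cell was found, too few rounds were available, or $u_+-u_-\ge\zeta\xi$, use $\theta_t=A/2$ for the rest of the block.
4. *Test.* Otherwise, in each remaining round set $\theta_t=u_-$ if $\chi_t\ge0$, and $\theta_t=u_+$ if $\chi_t<0$.

Suppose $H\in[u_-,u_+)$. Under $D$, the client transmits when $\chi_t=1$ and is silent when $\chi_t=-1$. Under $D'$, no gain produces this pattern.

When $R>C(A)$, the search usually cannot finish. The rule attaining (3) guesses a small initial interval and tunes its search to an atypical noise law (Appendix C.4).

## 4. Numerical Illustration

The MNIST parameters of the CARES paper are $\eta_{\max}=0.4$, $p\approx0.09$, $G=1$ and $\sigma_z=0.05$. They give $A\approx0.72$, a certified cost of about $1.04$ per round, and $C(A)\approx0.061$. A client holding 9% of MNIST has $n=5400$, so $(\ln n)/C(A)\approx141$ rounds. The growth factor in Corollary 2.3(2) is about $1.86$ per round of coherence.

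These numbers evaluate asymptotic formulas and are not finite-sample guarantees. The CARES experiments use fast fading, which is the favorable case of Theorem 2.1.

## 5. Conclusion

For full-batch updates, hidden fading recovers the $n^{-2}$ benefit of averaging if it is redrawn every round. Two rounds of coherence remove that benefit for zCDP. For worst-case $(\varepsilon,\delta)$-DP it erodes exponentially with coherence time and disappears beyond $(\ln n)/C(A)$ rounds. A certificate for strict truncation that improves with $n$ therefore needs assumptions on the channel's memory, the losses, or the scaling rule.

## References

Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript under review at ICML.

Arimoto, S. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 19(3), 1973.

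Ben-Or, M. and Hassidim, A. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). *FOCS*, 2008.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Burnashev, M. V. Data transmission over a discrete channel with feedback: Random transmission time. *Probl. Inf. Transm.*, 12(4), 1976.

Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 10(3), 1974.

Chen, Y. and Machanavajjhala, A. On the privacy properties of variants on the sparse vector technique. arXiv:1508.07306, 2015.

Dueck, G. and Körner, J. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory*, 25(1), 1979.

Gallager, R. G. *Information Theory and Reliable Communication*. Wiley, 1968.

Gretta, L. and Price, E. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

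Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 9(3), 1963.

Kalarde, F. M., Liang, B., Dong, M., Ahmed, Y. A. E., and Cheng, H. T. Privacy enhancement in over-the-air federated learning via adaptive receive scaling. arXiv:2510.03860, 2025.

Liu, D. and Simeone, O. Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control. *IEEE J. Sel. Areas Commun.*, 39(1), 2020.

Lyu, M., Su, D., and Li, N. Understanding the sparse vector technique for differential privacy. *PVLDB*, 10(6), 2017.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Polyanskiy, Y. and Verdú, S. Arimoto channel coding converse and Rényi divergence. *Allerton*, 2010.

Ul Abrar, M. F. and Michelusi, N. Biased federated learning under wireless heterogeneity. arXiv:2503.06078, 2025.

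Zhu, G., Wang, Y., and Huang, K. Broadband analog aggregation for low-latency federated edge learning. *IEEE Trans. Wireless Commun.*, 19(1), 2019.

## A. Model Details and Reductions

For upper bounds, condition on the other clients' gains and on any randomness used by them or by the server. Their contributions become known functions of the earlier transcript and can be subtracted. Privacy bounds that hold under every such conditioning also hold for the mixture. It therefore suffices to study (1) with deterministic predictable $x_t,x_t'$.

We write $P,P'$ for the laws under $D,D'$, and also for their densities. The symbol $\phi$ denotes the standard normal density in any dimension. For one block, the CARES certificate gives

$$\int P^2/P'\le e^{4A^2\ell}.\tag{5}$$

**Lemma A.1 (From blocks to DP).** *Let $N=T/\ell$. Let $\kappa_i$ be the KL divergence between the conditional laws of block $i$ given the earlier blocks.*

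1. *If $\kappa_i\le\kappa$ for all instances and histories, then $\varepsilon^\star\le N\kappa+O(\ell\sqrt{N/\delta})$.*
2. *If some instance has $P(\sum_i\kappa_i\ge u)\ge3/4$, then $\varepsilon^\star\ge u-O(\ell\sqrt N)$.*

*Proof.* Let $\Lambda_i$ be the conditional log-likelihood ratio of block $i$. Conditionally on earlier blocks, $\mathbb E_Pe^{-\Lambda_i}=1$ and $\mathbb E_Pe^{\Lambda_i}\le e^{4A^2\ell}$, so $\mathbb E_P\Lambda_i^2=O(\ell^2)$. Hence the martingale $\sum_i(\Lambda_i-\kappa_i)$ has variance $O(N\ell^2)$.

Chebyshev's inequality proves the first claim. For the second, it gives $u'=u-O(\ell\sqrt N)$ such that the event $\{\sum_i\Lambda_i\ge u'\}$ has $P$-probability at least $1/2$. Its $P'$-probability is at most $e^{-u'}$, so $1/2\le e^{\varepsilon^\star-u'}+\delta$. ∎

**Lemma A.2 (One round).** *Let $d=1$ and $A/2\le x<x'\le A$. If $H$ has the same law under both datasets, the KL divergence of one round is at least $c\Pr(x\le H<x')^2$, where $c>0$ depends only on $A$.*

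*Proof.* Consider the event $|Y-x|\le1$. For every $H$, it is at least as likely under $D$ as under $D'$. For $x\le H<x'$, the difference is at least a positive constant. Apply Pinsker's inequality. ∎

Our example losses are unbounded below only for convenience. For a given $T$, multiply their derivatives by a slowly varying cutoff that equals one on a large interval. This preserves the transcript densities on an arbitrarily large bounded set, and hence preserves all our lower bounds.

## B. Posterior Envelopes and Search

In the next lemma, the predictable thresholds $\theta_t$ need not equal $\|x_t\|$. Write $s_t(h)=\mathbf 1\{h\ge\theta_t\}$, so that $P(y\mid h)=\prod_t\phi(y_t-s_t(h)x_t)$.

**Lemma B.1 (Posterior envelope).** *Observe $j$ rounds with $H\sim\pi$. Let $W(y)$ satisfy $\pi(W(y))\le\omega$ for every $y$, and put $m(y)=\Pr(H\in W(y)\mid y)$. Let $a\in[0,1)$, $b\in[0,1]$ and $\beta=1/(1-a)$.*

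1. *If $H<v$ almost surely and $\theta_t=\|x_t\|$, then $\mathbb E m\le\omega^ae^{jJ_a(v)}$.*
2. *If $\pi$ is the Rayleigh law, $0<\xi<A$, $\theta_t\le A$ and $\|x_t\|\le\min\{A,\theta_t+\xi\}$, then*
$$\mathbb E m^{1+b}\le O_\xi(1)\,\omega^{a+b}\exp\big(j\max\{\Psi(a,b),10\beta\xi^2\}\big).$$

*Proof.* We begin with (2). Let $\nu$ be the equal mixture of $\pi(\cdot\mid H<\xi)$ and $\pi(\cdot\mid H\ge A)$, so that $\pi\ge c_\xi\nu$. Put $\nu_t=\nu([\theta_t,\infty))$. Jensen's inequality gives

$$P(y)\ge c_\xi\prod_t\Gamma_t(y_t),\qquad \Gamma_t(z)=\phi(z)^{1-\nu_t}\phi(z-x_t)^{\nu_t}.\tag{6}$$

Hölder's inequality with exponent $r=(1+b)\beta$ gives

$$m(y)P(y)\le\omega^{1-1/r}\Big(\int P(y\mid h)^r\pi(dh)\Big)^{1/r}.$$

Define $K_{t,s}(z)=\phi(z-sx_t)^{1+b}\Gamma_t(z)^{-b}$. Since $m^{1+b}P=(mP)^{1+b}P^{-b}$,

$$\mathbb E m^{1+b}\le c_\xi^{-b}\omega^{a+b}\int\Big(\int\prod_tK_{t,s_t(h)}(y_t)^\beta\,\pi(dh)\Big)^{1/\beta}dy.\tag{7}$$

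Suppose that at each history there is a probability density $q_t$ with $\int K_{t,s}^\beta q_t^{1-\beta}\le e^{\beta\psi}$ for every possible $s$. By Jensen's inequality under $\prod_tq_t$, the outer integral in (7) is at most

$$\Big(\iint\prod_tK_{t,s_t(h)}(y_t)^\beta q_t(y_t)^{1-\beta}\,dy\,\pi(dh)\Big)^{1/\beta}\le e^{j\psi}.$$

The last step integrates the rounds in reverse order. It remains to choose $q_t$.

If $\theta_t\ge\xi$, then $\nu_t=1/2$. With $u=z-x_t/2$, the two kernels are

$$e^{b(2+b)\|x_t\|^2/8}\,\phi\big(u\pm(1+b)x_t/2\big).$$

Take $q_t$ proportional to $\bar K=((K_{t,0}^\beta+K_{t,1}^\beta)/2)^{1/\beta}$. By the symmetry $u\mapsto-u$, both integrals equal $(\int\bar K)^\beta\le e^{\beta\Psi(a,b)}$.

If $\theta_t<\xi$, then $\|x_t\|\le2\xi$, and we take $q_t=\phi$. Here $K_{t,s}/\phi=\exp(\tau(\langle z,x_t\rangle-\|x_t\|^2/2))$ with $\tau\in[-1,2]$. The integral is $\exp((\beta^2\tau^2-\beta\tau)\|x_t\|^2/2)\le e^{10\beta^2\xi^2}$. This proves (2).

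For (1), set $b=0$, so that (6) is not needed. If $\theta_t<v$, the symmetric choice of $q_t$ gives $\psi=J_a(v)$. Otherwise only $s=0$ is possible, and $q_t=\phi$ gives $\psi=0$. ∎

**Lemma B.2 (Block divergence).** *Let $\mathsf h^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. For one block, with $a,b,\beta$ as above and $\Delta\le\xi<A$,*

$$\mathsf h^2(P,P')\le O_\xi(1)(\ell/n)^{a+b}e^{\ell\max\{\Psi(a,b),10\beta\xi^2\}}+\ell\Delta^2,$$

$$\mathrm{KL}(P\|P')\le O(\ell+\ln n)\big(\mathsf h^2(P,P')+n^{-2}\big).$$

*Proof.* Let $Q$ use the vectors $x_t$ with the thresholds $\theta_t'$. Conditioning on $H$ gives $\mathsf h^2(Q,P')\le\mathrm{KL}(Q\|P')\le\ell\Delta^2/2$.

The set $W(y)=\bigcup_t[\theta_t-\Delta,\theta_t+\Delta]$ has prior mass $O(\ell/n)$, and $P(y\mid h)=Q(y\mid h)$ outside it. If $m_P,m_Q$ are its two posterior masses, then $|P-Q|\le\max\{m_PP,m_QQ\}$. Therefore

$$\mathsf h^2(P,Q)\le\int\frac{(P-Q)^2}{P+Q}\le\mathbb E_Pm_P^{1+b}+\mathbb E_Qm_Q^{1+b}.$$

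Lemma B.1(2) and the triangle inequality give the first bound.

For the second, write $\mathrm{KL}=\int P'f(P/P')$ with $f(x)=x\ln x-x+1$, and set $u=4A^2\ell+2\ln n+1$. For $x\le e^u$,

$$f(x)\le(2+u)\frac{(x-1)^2}{x+1}\le2(2+u)(\sqrt x-1)^2.$$

For $x>e^u$, we have $f(x)\le ue^{-u}x^2$. Now apply (5). ∎

For a density $V$ on $\mathbb R$, let $\bar V(u)=(V(u)+V(-u))/2$ and $I(V)=\int V\ln(V/\bar V)$. In particular, $I(\mathcal N(x/2,1))=C(x)$.

**Lemma B.3 (Search).** *Let $H$ be uniform on a half-open interval $B$. Suppose a query $\theta_t$ returns $U_t=S_t\Xi_t$, where $S_t=2s_t(H)-1$ and the $\Xi_t$ are independent with density $V$. There is a deterministic rule that makes $j$ queries in $B$ and returns a half-open subinterval $B'$ with no query in its interior. With probability $1-o(1)$,*

$$H\in B',\qquad \ln\frac{|B|}{|B'|}=jI(V)+o(j),\qquad \sum_tU_t=o(j).$$

*This is uniform over densities whose mean is bounded below by a positive constant and whose second moment is bounded. Given the observations and $H\in B'$, the gain is uniform on $B'$.*

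*Proof.* For the first $j-\lceil\sqrt j\rceil$ rounds, query the posterior median. These observations are independent with the even density $\bar V$, so their sum is $o(j)$ with high probability.

Each such round increases the log posterior density at $H$ by $\iota(\Xi_t)$, where $\iota=\ln(V/\bar V)$. Its mean is $I(V)$. Its variance is bounded by an absolute constant, because $\iota\le\ln2$ and $\mathbb E e^{-\iota}\le1$. The posterior density at $H$ is thus $e^{jI(V)+o(j)}/|B|$ with high probability.

The queries divide $B$ into at most $j$ pieces, on each of which the posterior density is constant. With probability at least $1-1/j$, the piece containing $H$ has posterior mass between $j^{-2}$ and $1$. It then has the claimed length.

Use the remaining rounds to bisect the list of earlier queries. Decide each of the $O(\ln j)$ comparisons by the sign of the mean of $\Omega(\sqrt j/\ln j)$ repetitions. By Chebyshev's inequality, the total error probability is $O(\ln^2j/\sqrt j)$. These rounds add only $O(\sqrt j)$ to $\mathbb E\sum_t|U_t|$. The last claim holds because the likelihood is constant on $B'$. ∎

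Put $M(V)=\frac A2\int uV(u)\,du$ and $\mathsf D(V)=\mathrm{KL}(V\|\mathcal N(A/2,1))$.

**Lemma B.4 (Optimal noise law).** *If $R>C(A)$, there is a density $V$ with positive mean and $V(u)=O(e^{-|u|})$ such that $I(V)\le R$ and*

$$E(R)=\mathsf D(V)+R-I(V)+(R-M(V))_+.$$

*Proof.* Let

$$K(u)=\phi(u-A/2)e^{bAu/2}=e^{b(2+b)A^2/8}\phi\big(u-(1+b)A/2\big).$$

For any $V$ with $\mathsf D(V)<\infty$, write $V=2s\bar V$, where $s(u)+s(-u)=1$. Jensen's inequality, followed by Hölder's inequality on each pair $\{u,-u\}$, gives

$$aI(V)+bM(V)-\mathsf D(V)=\int V\ln\frac{K}{\bar V(2s)^{1-a}}\le\ln\int(2s)^aK\le\Psi(a,b).\tag{8}$$

Equality holds for the density $V_{a,b}$ defined by

$$s(u)=\frac{K(u)^\beta}{K(u)^\beta+K(-u)^\beta},\qquad \bar V(u)\propto\big(K(u)^\beta+K(-u)^\beta\big)^{1/\beta}.$$

At $a=1$, take the limit $V_{1,b}\propto K\mathbf 1\{u>0\}$. These densities have positive means and Gaussian tails. By dominated convergence, $I(V_{a,b})$ and $M(V_{a,b})$ are continuous on $[0,1]^2$.

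Let $(a,b)$ attain $E(R)$, and abbreviate $I=I(V_{a,b})$ and $M=M(V_{a,b})$. Maximality and (8) give, for every $(a',b')$,

$$(a'-a+b'-b)R\le\Psi(a',b')-\Psi(a,b)\le(a'-a)I(V_{a',b'})+(b'-b)M(V_{a',b'}).$$

Let $(a',b')$ approach $(a,b)$ along each coordinate. We obtain $I\le R$ if $a>0$, and $I\ge R$ if $a<1$. The same implications hold for $M$ and $b$. Consequently $a(R-I)=(R-I)_+$ and $b(R-M)=(R-M)_+$.

It remains to exclude $a=0$. In that case $V_{a,b}=\mathcal N((1+b)A/2,1)$. Since $C(x)<x^2/8$,

$$R\le I=C((1+b)A)<(1+b)A^2/4=M.$$

This forces $b=0$ and $R\le C(A)$, a contradiction. Equality in (8) now proves the lemma. ∎

## C. Proofs of the Main Characterization

### C.1. Concentrated Privacy (Theorem 2.1)

**Independent fading.** One round has density $P_x=\phi\cdot(1-q+qe^s)$, where $q=e^{-\|x\|^2/2\gamma}$ and $s=\langle x,y\rangle-\|x\|^2/2$. To compare $P_x$ and $P_{x'}$, we may project onto the span of $x,x'$, so assume $d\le2$. We have

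$$\nabla_x\ln P_x(y)=\frac{qe^s(y-x)}{1-q+qe^s}-\frac{x}{\gamma}\cdot\frac{q(e^s-1)}{1-q+qe^s}.$$

The first term has norm at most $\|y\|+A$. If $s\ge-1$, the second has norm at most $2A/\gamma$. If $s<-1$, then $q/(1-q)\le2\gamma/\|x\|^2$ bounds it by $2/\|x\|$. This is at most $2\|y\|+A$, because $1<|s|\le\|x\|(\|y\|+A/2)$.

Hence $\Lambda=\ln(P_x/P_{x'})$ satisfies $|\Lambda|\le\Delta(3\|y\|+O(1))$. Under $P_x$ it is subgaussian at scale $O(\Delta)$, so

$$\ln\mathbb E e^{t(\Lambda-\mathbb E\Lambda)}\le c\Delta^2t^2\qquad\text{for all }t\in\mathbb R.$$

Taking $t=-1$ gives $\mathbb E\Lambda\le c\Delta^2$. Taking $t=\lambda-1$ then gives $D_\lambda\le c\lambda\Delta^2$. Adaptive composition of zCDP proves the upper bound.

For the lower bound, use constant scalar signals $x=A$ and $x'=A-\Delta\ge0$. On $y\ge x'$ we have $P_x\ge q\phi(y-x)$ and $P_{x'}\le\phi(y-x')$. Thus

$$\int P_x^\lambda P_{x'}^{1-\lambda}\ge\tfrac12q^\lambda e^{\lambda(\lambda-1)\Delta^2/2}.$$

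The rounds are independent, so letting $\lambda\to\infty$ gives $\rho^\star\ge T\Delta^2/2=\rho_0/n^2$.

**Persistent fading, lower bound.** Take $d=1$ and $\eta_t=\eta_{\max}$, with zero gradients at the other clients. In $D'$, all records have derivative $G$. In $D$, one record instead has derivative $G(1-\xi\sin^2(\omega w))$, where $\omega=\pi\eta_{\max}/(\alpha\sigma_z)$ and $0<\xi<1$. Then $\theta_t'=A$ and $\theta_t=A(1-\xi\sin^2(\omega w^t)/n)$.

Fix a pattern $s_t\in\{0,1\}$ with $\lfloor\ell/2\rfloor$ ones in each block. Put $\bar s=\lfloor\ell/2\rfloor/\ell$ and $v=T\bar s(1-\bar s)$. For large $u$, let $\mathcal S$ be the set of transcripts satisfying, for every $t$,

$$|Y_t-u(s_t-\bar s)|\le1,\qquad |\sin^2(\omega w^t)-s_t|\le\tfrac14.$$

Choose $w^0$ to satisfy its condition. The next value of $\sin^2(\omega w)$ has period one in $Y_t$. At each step the allowed values of $Y_t$ therefore have measure at least $2/3$, and $\mathcal S$ has volume at least $(2/3)^T$.

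The following estimates hold on $\mathcal S$, with constants independent of $u$:

- $\ln\phi(y)=-u^2v/2+O(u)$.
- Under $D'$, each block is entirely active or entirely silent. Its observations sum to $O(1)$, so $\ln(P'/\phi)\le O(1)$.
- With positive probability, all gains lie in $(A(1-3\xi/4n),A(1-\xi/4n))$. Under $D$ they produce the pattern $s_t$, so $\ln(P/\phi)\ge A(1-\xi)uv-O(1)$.

Choosing $u=\lambda A(1-\xi)$ yields

$$(\lambda-1)D_\lambda(P\|P')\ge\lambda^2A^2(1-\xi)^2v/2-O(\lambda).$$

Let $\lambda\to\infty$ and then $\xi\to0$. This gives $\rho^\star\ge A^2v/2$. Finally, $\bar s(1-\bar s)=\lfloor\ell^2/4\rfloor/\ell^2\ge2/9$.

**The limit for even $\ell$.** Apply (6) to one block of $P'$ with $\xi=A/2$. Since $\Gamma_t(z)\ge e^{-A^2/8}\phi(z-\nu_tx_t')$, we obtain $P'\ge c_\ell\prod_t\phi(y_t-\nu_tx_t')$. In each round, either $\nu_t=1/2$ or $\|x_t'\|<A/2$. In both cases $\|sx_t-\nu_tx_t'\|\le A/2+\Delta$ for $s\in\{0,1\}$. Gaussian composition conditional on $H$ gives

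$$D_\lambda(P\|P')/\lambda\le\ell(A/2+\Delta)^2/2+O_\ell(1/\lambda).$$

This handles orders above any large fixed $\lambda_0$. For smaller orders, Lemma B.2 shows that $P/P'\to1$ in $P'$-probability, uniformly over instances, as $n\to\infty$. The CARES certificate bounds its moment of order $2\lambda_0$. Uniform integrability then gives $D_\lambda\le D_{\lambda_0}\to0$. Composing the blocks and letting $\lambda_0\to\infty$ proves $\limsup_n\rho^\star\le A^2T/8=\rho_0/16$. ∎

### C.2. Upper Bounds in Theorem 2.2

**The limit.** Take $\xi>0$ with $A/\xi$ an integer. Partition the gains into $[0,\xi)$, cells of length $\xi$ covering $[\xi,A+\xi)$, and $[A+\xi,\infty)$. Let $P_B$ be the block law given $H\in B$. By convexity,

$$\mathrm{KL}(P\|P')\le\sum_B\Pr(H\in B)\,\mathrm{KL}(P_B\|P').$$

Given $H\in B$, suppose $H'$ is a function of $H$ whose density is at most $c$ times the Rayleigh density. Then $P'\ge c^{-1}\mathbb E P'(\cdot\mid H')$. Joint convexity and the chain rule give

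$$\mathrm{KL}(P_B\|P')\le\ln c+\frac12\sum_t\mathbb E_{P_B}\big\|x_t\mathbf 1\{H\ge\theta_t\}-x_t'\mathbf 1\{H'\ge\theta_t'\}\big\|^2.\tag{9}$$

In the first and last cells take $H'=H$. The resulting bounds are $O_\xi(1)+2\xi^2\ell$ and $O_\xi(1)+\ell\Delta^2/2$.

In any other cell $B=[u,v)$, both choices $H'=H\pm\Delta$ have $c=O_\xi(1)$ once $\Delta<\xi/2$. For the plus sign, the two indicators can differ only if $H<\theta_t\le H+2\Delta$. For the minus sign, they can differ only if $H-2\Delta<\theta_t\le H$. These events are disjoint. Averaging the two versions of (9) gives

$$\mathrm{KL}(P_B\|P')\le O_\xi(1)+\frac{\ell\Delta^2}{2}+\frac{(v+\Delta)^2}{4}\sum_{t=1}^{\ell}P_B(|H-\theta_t|\le2\Delta).$$

By Lemma B.1(1), for $0<a<1$ the $t$-th probability is at most $\min\{1,O_\xi(n^{-a})e^{tJ_a(v)}\}$. The sum is therefore at most $\ell(1-aR/J_a(v))_++o(\ell)$.

Divide by $\ell$ and take the limit. Then let $a\to0$ and $\xi\to0$. The Riemann sums converge to $\mathcal L(R)$, and Lemma A.1(1) gives the upper bound in (2).

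**The exponent.** Lemmas B.2 and A.1(1) give

$$\limsup\frac{\ln\bar\varepsilon}{\ell}\le-(a+b)R+\max\{\Psi(a,b),10\beta\xi^2\}.$$

Let $\xi\to0$ and optimize over $a,b$, using $\Psi\ge0$ and continuity at $a=1$. The right side becomes $-E(R)$. Taking $b=0$ and small $a$ shows that $E(R)>0$ when $R>C(A)$. ∎

### C.3. Lower Bound for the Limit

Run Algorithm 1 from an arbitrary model. In the test phase, define

$$\mathsf E_+=\prod_{t:\chi_t=1}\frac{\phi(Y_t-u_-)}{\phi(Y_t)},\qquad \mathsf E_-=\prod_{t:\chi_t=-1}\frac{\phi(Y_t)}{\phi(Y_t-\theta_t')},\qquad \mathsf E=\min\{\mathsf E_+,\mathsf E_-\}.$$

Set $\mathsf E=1$ if that phase is not reached.

**Under $D'$.** By (4) and the width check, $\theta_t'>u_+$ when $\chi_t=1$, and $\theta_t'<u_-$ when $\chi_t=-1$. Condition on $H$ and the history before testing. If $H<u_-$, every round in $\mathsf E_+$ is silent, so $\mathsf E_+$ has mean one. Otherwise every round in $\mathsf E_-$ is active, so $\mathsf E_-$ has mean one. Thus $\mathbb E_{P'}\mathsf E\le1$. The variational inequality for KL, applied to $(1+\mathsf E)/2$, gives

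$$\mathrm{KL}(P\|P')\ge\mathbb E_P(\ln\mathsf E)_+-\ln2.\tag{10}$$

**Under $D$.** Suppose $H\in[\xi,A-\xi)$. Step 1 makes $O(\ln\ell)$ comparisons, each by the sign of a sample mean of $Y_t-\theta_t/2$. It succeeds with probability $1-o(1)$, as in Lemma B.3.

Within the correct cell, $H$ is uniform up to $o(1)$ in total variation, and all amplitudes are $u+O(\ell^{-2})$. The observations $Y_t-u/2$ therefore follow the model of Lemma B.3 with $V=\mathcal N(u/2,1)$, again up to $o(1)$ in total variation. If enough rounds are available, Step 2 returns with high probability an interval containing $H$ of length at most $e^{-\ell(R+\xi)+o(\ell)}<\zeta\xi$. The number of remaining rounds is

$$\ell\big(1-(R+\xi)/C(H)\big)_++o(\ell).$$

Given $H$ and the past, $\ell w^{t+1}$ is Gaussian with standard deviation at least $\ell\alpha\sigma_z/\eta_{\max}$. Modulo one, it is uniform up to $o(1)$ in total variation. By the martingale law of large numbers, each of $\chi_t=1$ and $\chi_t=-1$ occupies half of the remaining rounds, up to $o(\ell)$.

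Each factor in $\mathsf E_\pm$ has a logarithm with conditional mean $H^2/2+o(1)$ and bounded variance. Hence, with probability $1-o(1)$,

$$(\ln\mathsf E)_+\ge\frac{\ell H^2}{4}\Big(1-\frac{R+\xi}{C(H)}\Big)_+-o(\ell).$$

All estimates are uniform in the model at the start of the block. Apply (10) and Lemma A.1(2), and let $\xi\to0$. The error terms in Lemma A.1 are $o(T)$ whenever $T/\ell\to\infty$, which also proves the finite-horizon statement. ∎

### C.4. Lower Bound for the Exponent

**The rule.** Take $V$ from Lemma B.4, and abbreviate $I,M,\mathsf D$. Use the datasets of Section 3, now with $\chi=1$ on an arc of length $\ell^{-2}$ and $\chi=0$ outside an arc of length $3\ell^{-2}$. Consider a block that starts with $\chi=0$.

Fix an integer $k$ and put $j=\lfloor(\ell-2)/k\rfloor$. Let $B_0$ have right endpoint $A(1-\ell^{-4})$ and length $e^{-\ell(R-I+1/k)}$. Run the search for $V$ in $k$ stages of $j$ rounds, using $U_t=Y_t-\theta_t/2$. This gives nested intervals $B_0\supset\dots\supset B_k$. In all later rounds, query the left endpoint of $B_k$.

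Let $m$ be the posterior mass of $B_k$ under $P$ after $kj$ rounds. Let $\mathcal G$ be the event that $|B_k|\le\zeta A/2$ and $\chi_t=0$ for all $t\le kj+1$. Both depend only on the first $kj$ observations.

**From posterior mass to divergence.** On $\mathcal G$, the two datasets have identical signals through round $kj+1$, and hence identical posteriors. The next value of $\chi$ is periodic in the current observation, with period $O(1/\ell)$. With conditional probability $\Omega(\ell^{-2})$, we therefore have $|Y_{kj+1}|\le1$ and $\chi_{kj+2}=1$.

Such an observation changes posterior masses by at most a constant factor. Round $kj+2$ then has $B_k\subset[\theta,\theta')$. Lemma A.2 and the chain rule give

$$\mathrm{KL}(P\|P')\ge c\ell^{-2}\,\mathbb E_P[m^2\mathbf 1_{\mathcal G}]=c\ell^{-2}\,\mathbb E_P\big[m\mathbf 1_{\mathcal G}\mathbf 1\{H\in B_k\}\big].\tag{11}$$

**Change of measure.** Put $\Xi_t=S_tU_t$. Let $\tilde P$ make $H$ uniform on $B_0$ and the $\Xi_t$ independent with density $V$. With $\tilde P$-probability $1-o(1)$, all of the following hold:

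- Every stage satisfies the conclusions of Lemma B.3.
- In every stage, the averages of $\Xi_t$, $|\Xi_t|$ and $\ln[V(\Xi_t)/\phi(\Xi_t-A/2)]$ are within $o(1)$ of their means.
- $\chi_t=0$ for all $t\le kj+1$. Each failure has conditional probability $O(\ell^{-2})$, by periodicity and the tail bound on $V$.

Call this event $\mathcal T$. On it, $H\in B_k$ and $|B_k|=e^{-\ell(R+1/k)+o(\ell)}$, so $\mathcal T\subset\mathcal G$ for large $\ell$. Under $P$, the conditional law of $\Xi_t$ is $\mathcal N(\theta_t/2,1)$, with $\theta_t=A-o(1)$. Evaluating $d\tilde P/dP$ on $\mathcal T$ gives

$$P(\mathcal T)\ge\exp\big(-\ell(\mathsf D+R-I+1/k)-o(\ell)\big).\tag{12}$$

**The posterior on $\mathcal T$.** For a competing gain $h$, put $S_t(h)=2s_t(h)-1$. Then

$$\ln\frac{P(y\mid h)}{P(y\mid H)}=\sum_t\frac{\theta_t}{2}\big(S_t(h)U_t-\Xi_t\big).$$

Stage $i$ contributes zero if $h\in B_i$. If $h\notin B_{i-1}$, then $S_t(h)$ is constant during that stage. Since $\sum_tU_t=o(\ell)$ there, the stage contributes $-jM+o(\ell)$. In every case it contributes at most $A\sum_t|\Xi_t|=O(\ell/k)$.

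The posterior mass of $B_{i-1}\setminus B_i$, divided by $m$, is consequently at most

$$\exp\big((k-i)j(I-M)+O(\ell/k)+o(\ell)\big).$$

For the complement of $B_0$, the ratio is at most $\exp(\ell(R+1/k-M)+o(\ell))$. Since $I\le R$, summing these $k+1$ bounds gives

$$m\ge\exp\big(-\ell(R-M)_+-O(\ell/k)-o(\ell)\big)\qquad\text{on }\mathcal T.\tag{13}$$

**Conclusion.** By (11)–(13) and Lemma B.4, the block divergence is at least $\exp(-\ell E(R)-O(\ell/k)-o(\ell))$.

Start training at a model with $\chi=0$. Each later block starts with $\chi\ne0$ with probability $O(\ell^{-2})$. By Markov's inequality, with probability at least $3/4$, at least half of the blocks satisfy the bound. Apply Lemma A.1(2) and let $T\to\infty$, then $\ell\to\infty$, then $k\to\infty$. This proves (3). ∎

### C.5. Extreme Regimes (Corollary 2.3)

For the first claim, evaluate (2) at $R=0$, using that $H^2/2\gamma$ is a standard exponential variable.

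For the second, $V_{1,1}$ is $\mathcal N(A,1)$ conditioned to be positive. It has $I=\ln2$ and $M=\frac A2(A+\phi(A)/\Phi(A))$. By (8),

$$\Psi(a,b)\ge\Psi(1,1)+(a-1)I+(b-1)M.$$

Thus $(1,1)$ attains $E(R)$ when $R\ge\max\{I,M\}$, and $e^{\Psi(1,1)}=2\Phi(A)e^{3A^2/8}$.

For the third, the upper bound follows from Lemmas B.2 and A.1 with $b=1$ and $a$ arbitrarily close to one. For the lower bound, apply Lemma A.2 to the first round of each block, with constant signals $A(1-1/n)$ and $A$. ∎

## D. Limitations and Scope

The results assume full-batch gradients and gains that are exactly constant within a block. Minibatch sampling and gradually varying channels are not analyzed. The lower bounds use designed losses, so they limit general certificates and do not estimate the leakage of a particular learning task.

The lower bounds in Theorem 2.2 require finely adjustable scaling, and they do not show that CARES attains these rates on its fixed ten-arm grid. The lower bounds in Theorem 2.1 need only constant scaling. Imposing a minimum scaling $\eta_{\min}<\eta_{\max}$ leaves the transition and the exponent unchanged. In that case our lower bound in (2) integrates only over $H\ge\eta_{\min}pG/\sigma_z$.
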